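\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Yh}{\hat{Y}}
\newcommand{\yh}{\hat{y}}
\newcommand{\Yo}{Y^{\circ}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\Rcor}{R_{\mathrm{cor}}}
\newcommand{\Rnnc}{R_{\mathrm{NNC}}}
\newcommand{\Rlc}{R_{\mathrm{LC}}}
\newcommand{\Rwx}{R_{\mathrm{WX}}}

\begin{document}

\title{The Worst-Case Rate Loss of Superposition Noisy Network Coding in
Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition noisy network coding places a noisy network coding layer on top
of a decode-forward layer, and requires the inputs of different nodes to be
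independent. We determine the order of the largest factor by which its rate
can be improved on single-source Gaussian networks with $N$ full-duplex
nodes, independent noises and average power constraints. The worst-case ratio
of capacity to this rate is $\Theta(N^2)$, and the same is true of plain
noisy network coding. If the decode-forward layer may be correlated across
nodes, the worst-case ratio is $(1-o(1))N$. The independence restriction
therefore squares the order of the loss. We also construct networks on which
amplify-forward beats the later hybrid rates of Lee and Chung and of Wu and
Xie by a factor of order $N$. Our upper bounds on these rate expressions hold
for all input distributions and quantizers, with time sharing, and for all
multi-letter extensions.
\end{abstract}

\section{Introduction}

A relay can decode what it hears or describe it without decoding. Cover and
El Gamal \cite{CE} introduced both strategies for the single relay channel,
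together with their superposition. Decode-forward was extended to networks in
\cite{XK}, \cite{KGG}. Noisy network coding \cite{LKEC} extends
compress-forward, and comes within $0.63N$ bits of the cut-set bound on every
$N$-node Gaussian multicast network.

Ramalingam and Wang \cite{RW} superimposed the two network schemes. To do so
they made the inputs of different nodes independent. They noted that this
costs rate, but did not say how much. Later hybrids allow correlation. Wu and
Xie \cite{WX} let each relay either decode or compress, and the decoding
relays use the help of the compressing ones. Lee and Chung \cite{LC} let each
relay do both. Their rate contains noisy network coding and distributed
decode-forward \cite{LKK}.

An additive gap of order $N$ says nothing about a large network whose
capacity is a few bits or less. For such networks the relevant measure is the
fraction of capacity achieved. Avestimehr et al.\ \cite{ADT} approximated the
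capacity within a factor $2\delta(\delta+1)$, where $\delta$ is the maximum
degree. The closest earlier work is that of Niesen and Diggavi \cite{ND} on
the diamond network. They showed that partial decode-forward can lose a
factor of order $N$ there. They also observed that compress-forward has no
constant multiplicative gap, because it misses the gain of coherent
transmission. That power gain is at most $N$. To our knowledge, no loss of
larger order was known for noisy network coding on Gaussian networks with
independent noises.

In this paper we show that, on single-source Gaussian networks, the rate of
\cite{RW} can be improved by a factor of order $N^2$, and never by more. Let
$\Gamma_{\mathrm{ind}}(N)$ be the worst ratio of capacity to this rate over
networks with at most $N$ nodes, with the set and order of the decoding
relays optimized. Let $\Gamma_{\mathrm{cor}}(N)$ be the same ratio when the
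decoded layer may be correlated. For $N\ge 9$ we prove
\begin{align}
\frac{1}{19}\Bigl\lfloor\frac{N-4}{5}\Bigr\rfloor^2
 &\le \Gamma_{\mathrm{ind}}(N)\le \Bigl\lfloor\frac{N^2}{4}\Bigr\rfloor,
 \label{eq.main1}\\
N-15N^{3/4}&\le \Gamma_{\mathrm{cor}}(N)\le N-1. \label{eq.main2}
\end{align}
The upper bounds are short arguments. The main contribution is the lower
bounds, which come from layered networks whose capacity we determine exactly.

The idea is as follows. Let $w$ nodes transmit to $w$ others over links of
power gain $w^{-3}$. Coherent transmission and coherent combining carry a
constant rate across this hop. With independent inputs, each receiver has a
signal-to-noise ratio (SNR) of only $w^{-2}$. The receivers can pool their
observations by compression, but they then also describe their noises, and
the rest of the network must carry that description. We show that if the rest
can carry rate $\rho$, the hop carries at most a constant times
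$w^{-2}+\sqrt{\rho}/w$. Placing such hops in series gives the bounds
$w^{-1},w^{-3/2},w^{-7/4},\ldots$, up to constants. Halving the width at each
successive hop reaches order $w^{-2}$ with $O(w)$ nodes. The bound for one
hop builds on a reverse hypercontractivity argument of Liu and \"Ozg\"ur
\cite{LO}.

Section~\ref{sec.single} treats the three-node channel as a warm-up.
Section~\ref{sec.multi} defines the network rates and proves the guarantees.
Section~\ref{sec.layer} bounds the rates on layered networks, and
Section~\ref{sec.worst} proves \eqref{eq.main1} and \eqref{eq.main2}.
Section~\ref{sec.later} treats the schemes of \cite{LC} and \cite{WX}, and
Section~\ref{sec.num} evaluates the bounds.

Rates are in nats unless stated otherwise. We write
$\psi(x)=\frac12\ln(1+x)$ and use $\psi(ax)\le a\psi(x)$ for $a\ge1$.
Auxiliary variables take values in arbitrary standard Borel spaces. Any mutual
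information that is subtracted in a rate expression is required to be finite.

\section{Rate Loss for the Single Relay Channel}\label{sec.single}

Consider the channel $Y_2=g_{12}X_1+Z_2$, $Y_3=g_{13}X_1+g_{23}X_2+Z_3$, with
independent standard Gaussian noises and unit power constraints. The rate of
\cite[Theorem~1]{RW} is the supremum of $R'+R''$ subject to
\begin{align*}
R'&\le\min\{I(U_1;Y_2|X_2),\,I(U_1,V_2;Y_3)\},\\
R''&\le I(X_1;\Yh_2,Y_3|X_2,U_1),\\
R''&\le I(X_1,X_2;Y_3|U_1,V_2)-I(\Yh_2;Y_2|U_1,X_1,X_2,Y_3),
\end{align*}
over distributions $p(u_1,x_1)p(v_2,x_2)p(\yh_2|x_2,y_2,u_1)$.

\begin{theorem}\label{th.single}
On this channel the rate above is at least half the capacity. The constant
$1/2$ cannot be increased.
\end{theorem}

\begin{IEEEproof}
By the cut-set bound, the capacity is at most
\[
\min\{\psi(g_{12}^2+g_{13}^2),\ \psi(2g_{13}^2+2g_{23}^2)\}.
\]
Let $\Yh_2$ be constant. If $g_{12}^2\ge g_{13}^2$, take $U_1=X_1$ and
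$V_2=X_2$ standard Gaussian, which gives
$\min\{\psi(g_{12}^2),\psi(g_{13}^2+g_{23}^2)\}$. Otherwise take $U_1,V_2,X_2$
constant, which gives $\psi(g_{13}^2)$. In each case this is at least half of
the displayed bound.

Conversely, $R'+R''\le I(X_1,X_2;Y_3)\le\psi(g_{13}^2+g_{23}^2)$ by
independence. Put $g_{13}=g_{23}=\sqrt{s}$. As $g_{12}\to\infty$, the
decode-forward rate of \cite{CE} tends to $\psi(4s)$, and
$\psi(2s)/\psi(4s)\to1/2$ as $s\to0$.
\end{IEEEproof}

With one relay, the missing coherent gain already accounts for the worst
case. With many relays it does not.

\section{Rate Guarantees for Multicast Networks}\label{sec.multi}

A Gaussian network has full-duplex nodes $1,\ldots,N$ and outputs
\[
Y_k=\sum_{j\ne k}g_{jk}X_j+Z_k .
\]
The gains are real, fixed and known, and the $Z_k$ are independent standard
Gaussians. Each node acts strictly causally and has expected average power at
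most $1$. Node $1$ sends one message to all nodes of a nonempty set
$\Dc\subseteq[2:N]$. We write $X(\Omega)=(X_k:k\in\Omega)$, and $X$ for the
tuple of all inputs, and likewise for other variables. A \emph{cut} is a set
$\Omega$ that contains node $1$ and misses some node of $\Dc$. The capacity
$C$ is at most the cut-set bound
\[
\Cb=\sup_{p(x)}\ \min_{\Omega}\ I(X(\Omega);Y(\Omega^c)|X(\Omega^c)).
\]
For a cut $\Omega$, a destination $d\notin\Omega$ and a random variable $W$,
put
\begin{multline}\label{eq.phi}
\Phi_d(\Omega|W)=I(X(\Omega);\Yh(\Omega^c),Y_d|X(\Omega^c),W)\\
-I(\Yh(\Omega);Y(\Omega)|X,\Yh(\Omega^c),Y_d,W).
\end{multline}

We now state the superposition noisy network coding rate. Choose $\ell\ge1$
and treat $\ell$ channel uses as one, so that $X_k\in\mathbb{R}^\ell$ and
$\E\|X_k\|^2\le\ell$. Choose a list $1=k_1,k_2,\ldots,k_m$ of distinct nodes
that includes $\Dc$. These nodes decode the first layer in the listed order.
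Choose a distribution
\begin{equation}\label{eq.law}
p(q)\,p(v|q)\prod_{k=1}^N p(x_k|v_k,q)\,p(\yh_k|y_k,x_k,v,q),
\end{equation}
with $V_k$ constant for unlisted nodes. Write
$V[a:b]=(V_{k_a},\ldots,V_{k_b})$. Consider $R',R''\ge0$ such that
\begin{align}
\ell R'&\le I(V[1:i-1];Y_{k_i}|X_{k_i},V[i:m],Q), \label{eq.R1}\\
\ell R''&\le\Phi_d(\Omega|V,Q), \label{eq.R2}
\end{align}
for all $i\in[2:m]$, all cuts $\Omega$ and all $d\in\Dc\setminus\Omega$. Let
$\Rcor$ be the supremum of $R'+R''$ over all these choices. Let $\Rind$ be
the supremum under the independence restriction $p(v|q)=\prod_kp(v_k|q)$. Let
$\Rnnc$ be the supremum with $V$ constant, which is the multi-letter noisy
network coding rate. Thus $\Rnnc\le\Rind\le\Rcor$.

The rate of \cite[Theorem~2]{RW} is at most $\Rind$. Here we read that
theorem in accordance with its proof sketch and its single relay case:
\eqref{eq.R1} is imposed at every node that decodes, and both terms of
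\eqref{eq.R2} are conditioned on the whole first layer. Our definition adds
four freedoms: the choice of list, time sharing, vector letters, and
quantizers that know all of $V$. We do not claim that every such choice is
achievable. Our upper bounds on the rates cover all of them. Our lower bounds
use only ordinary decode-forward and ordinary noisy network coding, with
$\ell=1$.

\begin{theorem}\label{th.guar}
For every Gaussian network,
\[
\Rcor\ge\frac{\Cb}{N-1},\qquad
\Rind\ge\frac{\Cb}{\lfloor N^2/4\rfloor},\qquad
\Rnnc\ge\frac{\Cb}{7N^2}.
\]
\end{theorem}

\begin{IEEEproof}
The outputs are independent given the inputs. Hence, for every input
distribution and every cut,
\begin{equation}\label{eq.sub}
I(X(\Omega);Y(\Omega^c)|X(\Omega^c))\le
\sum_{k\notin\Omega}I(X(\Omega);Y_k|X(\Omega^c)).
\end{equation}

\noindent\emph{Correlated inputs:} Fix an input distribution, and let $c$ be
its smallest cut value. Build the list greedily, starting from
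$\Omega=\{1\}$. While $\Omega$ is a cut, \eqref{eq.sub} provides
$k\notin\Omega$ with $I(X(\Omega);Y_k|X(\Omega^c))\ge c/(N-1)$. Append this
node. When the list contains $\Dc$, put $V_k=X_k$ for the listed nodes, let
$Q$ consist of the other inputs, and let $\Yh$ be constant. Then
$R'=c/(N-1)$ and $R''=0$ satisfy \eqref{eq.R1} and \eqref{eq.R2}.

\medskip\noindent\emph{Independent inputs:} By Cauchy--Schwarz, the $k$th
term in \eqref{eq.sub} is at most
$\psi(|\Omega|\sum_{j\in\Omega}g_{jk}^2)$. So every cut satisfies
\[
\Cb\le|\Omega|\,|\Omega^c|\,
\max_{k\notin\Omega}\psi\Bigl(\sum_{j\in\Omega}g_{jk}^2\Bigr).
\]
Build the list by appending a maximizing node at each step. Listed nodes send
independent standard Gaussians $V_k=X_k$, and the others are silent. The
right side of \eqref{eq.R1} is then the maximum above, and
$|\Omega|\,|\Omega^c|\le\lfloor N^2/4\rfloor$.

\medskip\noindent\emph{No decoded layer:} We use bursty transmission as in
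\cite{ND} and coarse quantization as in \cite{CO}. Let $\lambda\ge1$ and
$\alpha=1/(\lambda N^2)$. With probability $\alpha$, as indicated by $Q$, the
inputs are independent Gaussians of variance $1/\alpha$, and $\Yh_k$ is $Y_k$
plus independent Gaussian noise of variance $N-1$. Otherwise all $X_k$ and
$\Yh_k$ are zero.

The subtracted term in \eqref{eq.phi} is at most
$\alpha(N-1)\psi(\frac1{N-1})\le\alpha/2$. If $G$ is the gain matrix across
the cut, the first term is at least
$\frac\alpha2\ln\det(I+\lambda NGG^{\mathsf T})$. Every admissible input
covariance is at most $NI$, so $\det(I+NGG^{\mathsf T})\ge e^{2\Cb}$. Also
$\prod_i(1+\lambda\mu_i)-1\ge\lambda(\prod_i(1+\mu_i)-1)$ for $\mu_i\ge0$.
Therefore
\[
\Rnnc\ge\frac{\ln\bigl(1+\lambda(e^{2\Cb}-1)\bigr)-1}{2\lambda N^2}.
\]
If $\Cb\ge1$, the choice $\lambda=1$ gives at least $\Cb/(2N^2)$. If
$0<\Cb<1$, the choice $\lambda=4/\Cb$ gives at least
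$(\ln9-1)\Cb/(8N^2)\ge\Cb/(7N^2)$.
\end{IEEEproof}

Thus either layer alone guarantees a fraction of order $N^{-2}$. We will see
that superimposing the two does not improve this order.

\section{Rate Upper Bounds for Layered Networks}\label{sec.layer}

We first bound what a group of relays can report about a common signal, in
terms of what they report about their own noises. The constants do not depend
on the number of relays or on the dimension. For a deterministic quantizer,
inequality \eqref{eq.one} below is due to Liu and \"Ozg\"ur
\cite[proof of Lemma~4]{LO}. We adapt their argument to arbitrary test
channels and then sum over the relays.

We use Borell's reverse hypercontractivity inequality \cite{Bor}, see also
\cite[Lemma~2]{LO}, in the following form. Let $Z$ be a standard Gaussian
vector in $\mathbb{R}^\ell$, let $0<\epsilon<1$, and let $F\ge0$ satisfy
$\E F(Z)=1$. Put
$P_\epsilon F(z)=\E F(\sqrt\epsilon\,z+\sqrt{1-\epsilon}\,Z)$. Then
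\begin{equation}\label{eq.borell}
\E\ln P_\epsilon F(Z)\ge\frac1{1-\epsilon}\ln\E\bigl[F(Z)^{1-\epsilon}\bigr].
\end{equation}

\begin{lemma}\label{lem.pool}
Let $(S,T)$ be a random pair with $S\in\mathbb{R}^\ell$. Let $Z_0,\ldots,Z_w$
be standard Gaussian vectors, independent of each other and of $(S,T)$. For
$k\in[1:w]$ let $Y_k=S+Z_k$, and let $\Yh_k$ be obtained from $(Y_k,T)$ with
independent randomization. For $K>1$ put $\Yo=S+Z_0/\sqrt K$. Then
\[
I(S;\Yh_1^w|T)\le I(S;\Yo|T)+\frac1{K-1}\sum_{k=1}^wI(\Yh_k;Y_k|S,T).
\]
\end{lemma}

\begin{IEEEproof}
We may assume that the right side is finite. By conditioning, we may also
assume that $T$ is constant. The $\Yh_k$ are independent given $(S,\Yo)$, so
\[
I(S;\Yh_1^w)\le I(S;\Yo)+\sum_kI(S;\Yh_k|\Yo).
\]
It remains to prove, for one relay with its index dropped, that
\begin{equation}\label{eq.one}
I(S;\Yh|\Yo)\le\frac1{K-1}\,I(\Yh;Y|S).
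\end{equation}

Choose $s_0$ with $I(\Yh;Y|S=s_0)<\infty$, and let $\mu$ be the law of $\Yh$
given $S=s_0$. For Lebesgue almost every $y$, the test channel then has a
density $f(\yh,y)$ with respect to $\mu$, and $f$ can be taken jointly
measurable. Put $\epsilon=1/K$ and define the probability densities
\[
p(\yh|s)=\E f(\yh,s+Z),\quad
q(\yh|y)=\E f(\yh,y+\sqrt{1-\epsilon}\,Z).
\]
Given $S$, the variables $\Yh$ and $\Yo$ are independent. Nonnegativity of
relative entropy therefore gives
\begin{equation}\label{eq.var}
I(S;\Yh|\Yo)\le-\E\ln\frac{q(\Yh|\Yo)}{p(\Yh|S)}.
\end{equation}
The ratio has mean at most $1$. So the positive part of its logarithm is
integrable, and we may integrate over $Z_0$ first.

Fix $(s,\yh)$ with $0<p(\yh|s)<\infty$, and put $F(z)=f(\yh,s+z)/p(\yh|s)$.
Then $\E F(Z)=1$, and the ratio in \eqref{eq.var} equals $P_\epsilon F(Z_0)$.
Jensen's inequality under the Gaussian law tilted by $F$ gives
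$\ln\E[F^{1-\epsilon}]\ge-\epsilon\,\E[F\ln F]$. By \eqref{eq.borell},
\[
-\E\ln P_\epsilon F(Z_0)\le\frac{\epsilon}{1-\epsilon}\,\E[F\ln F].
\]
The average of $\E[F\ln F]$ over the law of $(S,\Yh)$ is $I(\Yh;Y|S)$, and
$\epsilon/(1-\epsilon)=1/(K-1)$. This proves \eqref{eq.one}.
\end{IEEEproof}

\medskip
In this paper, a \emph{layered network} has layers
$\Lc_0=\{1\},\Lc_1,\ldots,\Lc_M=\{d\}$, with $M\ge2$ and $\Dc=\{d\}$. The
source hears only noise. A node $k\in\Lc_j$ with $j\ge1$ receives
\[
Y_k=S_j+Z_k,\qquad S_j=g_j\sum_{i\in\Lc_{j-1}}X_i,
\]
where $g_j>0$. Define $\eta_j=g_j^2|\Lc_{j-1}|/2$ and
\begin{equation}\label{eq.tau}
\tau_M=\eta_M,\qquad
\tau_j=\eta_j+2\sqrt{\eta_j\min_{i>j}\tau_i}\quad(1\le j<M).
\end{equation}
These numbers depend only on the network.

Suppose that the inputs are independent given some variable $W$, and that the
noises are independent of $(W,X)$. Suppose also that each $\Yh_k$ is obtained
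from $(Y_k,X_k,W)$ with independent randomization. Put
$\Omega_j=\Lc_0\cup\cdots\cup\Lc_{j-1}$ and $T_j=(W,X(\Omega_j^c))$. For
$1\le j<M$ define
\[
t_j=\frac1\ell I(S_j;\Yh(\Lc_j)|T_j),\quad
\rho_j=\frac1\ell\sum_{k\in\Lc_j}I(\Yh_k;Y_k|X,W),
\]
and set $t_M=\eta_M$.

\begin{lemma}\label{lem.cuts}
In this setting:
\begin{enumerate}
\item[(a)] $t_j\le\eta_j+2\sqrt{\eta_j\rho_j}$ for $1\le j<M$.
\item[(b)] $\Phi_d(\Omega_j|W)\le\ell\bigl(t_j-\sum_{i=1}^{j-1}\rho_i\bigr)$
for $1\le j\le M$.
\item[(c)] If $\Phi_d(\Omega_j|W)\ge0$ for all $j$, then $t_j\le\tau_j$ for
all $j$, and $\rho_j\le\min_{i>j}\tau_i$ for $j<M$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The summands of $S_j$ are independent given $T_j$, so
$\E\|S_j-\E[S_j|T_j]\|^2\le2\ell\eta_j$. The Gaussian maximum entropy bound
and $\psi(x)\le x/2$ give, for every $K\ge1$,
\begin{equation}\label{eq.energy}
I(S_j;S_j+Z_0/\sqrt K\,|\,T_j)\le K\ell\eta_j .
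\end{equation}
The same holds with $T_j$ replaced by any variable that is independent of
$Z_0$ and given which these summands are independent.

For $k\in\Lc_j$, the law of $(Y_k,\Yh_k)$ given $(X,W)$ depends only on
$(S_j,T_j)$. Thus $I(\Yh_k;Y_k|S_j,T_j)=I(\Yh_k;Y_k|X,W)$, and
Lemma~\ref{lem.pool} gives $t_j\le K\eta_j+\rho_j/(K-1)$. Take the infimum
over $K>1$.

(b) The pairs $(Y_k,\Yh_k)$ are independent given $(X,W)$. So the subtracted
term of $\Phi_d(\Omega_j|W)$ equals $\sum_{k\in\Omega_j}I(\Yh_k;Y_k|X,W)$,
which is at least $\ell\sum_{i=1}^{j-1}\rho_i$.

Let $j<M$. The outputs and quantizations in layers after $\Lc_j$ are
functions of $T_j$ and of independent randomness. Given $T_j$, the tuple
$\Yh(\Lc_j)$ depends on $X(\Omega_j)$ only through $S_j$. Hence the first
term equals $\ell t_j$. For $j=M$ it equals $I(S_M;Y_d|T_M)$, which is at
most $\ell\eta_M$ by \eqref{eq.energy}.

(c) By (b), $\rho_j\le t_i$ whenever $j<i$. The claim follows from (a) by
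backward induction.
\end{IEEEproof}

\begin{theorem}\label{th.layer}
On a layered network, $\Rind\le\eta_j+\tau_j$ for every $j\in[1:M]$, and
$\Rcor\le\tau_1$.
\end{theorem}

\begin{IEEEproof}
Take $W=(V,Q)$. Since $R''\ge0$, Lemma~\ref{lem.cuts}(c) applies. Together
with part (b), it gives $R''\le t_j\le\tau_j$ for every $j$.

\medskip\noindent\emph{Independent inputs:} Let $k=k_i$ be the first listed
node outside $\Omega_j$. Given $Q$, the tuple $V[1:i-1]$ is independent of
$(V[i:m],X(\Omega_j^c))$. If $k\notin\Lc_j$, then $Y_k$ is a function of
$X(\Omega_j^c)$ and $Z_k$, so \eqref{eq.R1} forces $R'=0$. If $k\in\Lc_j$,
then \eqref{eq.R1} gives $\ell R'\le I(S_j;Y_k|Q)\le\ell\eta_j$, because the
inputs are independent given $Q$. In both cases $R'+R''\le\eta_j+\tau_j$.

\medskip\noindent\emph{Correlated inputs:} Fix $K>1$ and let
$\Yo=S_1+Z_0/\sqrt K$. By the chain rule and $S_1=g_1X_1$,
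\[
I(T_1;\Yo)+I(S_1;\Yo|T_1)=I(S_1;\Yo)\le K\ell\eta_1.
\]
Lemma~\ref{lem.pool} then yields
\begin{equation}\label{eq.first}
I(T_1;\Yo)+\ell t_1\le\ell\Bigl(K\eta_1+\frac{\rho_1}{K-1}\Bigr).
\end{equation}
Consider \eqref{eq.R1} at $k=k_2$. Given $(V_2^N,Q)$, the inputs $X_2^N$ are
independent of $V_1$. So $R'=0$ if $k\notin\Lc_1$. If $k\in\Lc_1$, then
$\ell R'\le I(T_1;Y_k)\le I(T_1;\Yo)$, since $Y_k$ is a stochastically
degraded version of $\Yo$. In both cases $\ell(R'+R'')$ is at most the left
side of \eqref{eq.first}. The infimum over $K$ gives
$R'+R''\le\eta_1+2\sqrt{\eta_1\rho_1}$, which is at most $\tau_1$ by
Lemma~\ref{lem.cuts}(c).
\end{IEEEproof}

\section{Worst-Case Rate Loss for Multicast Networks}\label{sec.worst}

Let $\Gamma_{\mathrm{ind}}(N)$, $\Gamma_{\mathrm{cor}}(N)$ and
$\Gamma_{\mathrm{NNC}}(N)$ be the suprema of $C/\Rind$, $C/\Rcor$ and
$C/\Rnnc$ over Gaussian networks with at most $N$ nodes and $C>0$.

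\begin{theorem}\label{th.main}
For $N\ge9$, the bounds \eqref{eq.main1} and \eqref{eq.main2} hold, and
$\Gamma_{\mathrm{ind}}(N)\le\Gamma_{\mathrm{NNC}}(N)\le7N^2$. The lower
bounds in \eqref{eq.main1} and \eqref{eq.main2} remain true if the suprema
are restricted to layered networks with $C=\Cb$.
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{th.guar} and $C\le\Cb$. Also
$\Gamma_{\mathrm{ind}}\le\Gamma_{\mathrm{NNC}}$, since $\Rnnc\le\Rind$.

\medskip\noindent\emph{Network construction:} Fix integers $b,w\ge1$ and a
number $\sigma>0$, and put $s=\sigma/(1+\sigma)$. Let $w_1=w$ and
$w_{i+1}=\lceil w_i/2\rceil$, stopping at the first index $n$ with $w_n\le8$.
The \emph{ladder} is the following layered network, with $M=2n+3$.
\begin{enumerate}
\item Layer $1$ has $b$ nodes, and $g_1^2=\sigma/b$.
\item For $i\in[1:n]$, layers $2i$ and $2i+1$ have $w_i$ nodes each, and
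$g_{2i+1}^2=\sigma/w_i^3$.
\item Layer $2n+2$ has one node, and $g_M^2=s$.
\item For every even $j\in[2:2n+2]$, $g_j^2=(1+\sigma)/\sigma$.
\end{enumerate}
If $w_i\ge9$ then $w_{i+1}\le5w_i/9$, so $\sum_iw_i\le9w/4$. The ladder
therefore has at most $b+5w+3$ nodes.

\medskip\noindent\emph{Encoding and decoding:} We show that $C=\Cb=\psi(s)$.
The last link gives $\Cb\le\psi(s)$. For achievability, all nodes of an even
layer decode the message and then send the same codeword $x$, of power at
most $1$. Each relay in an odd layer forwards its previous output divided by
$\sqrt{1+\sigma}$.

If an odd relay layer has $r$ nodes, each of them receives
$\sqrt{\sigma/r}\,x+Z_k$, so it meets its power constraint. Ignoring the
delay, each node of the following even layer receives
\[
\sqrt r\,x+\frac1{\sqrt\sigma}\sum_{k=1}^rZ_k+Z .
\]
This is a Gaussian channel with SNR $\sigma/(1+\sigma/r)\ge s$. The last link
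has SNR $s$. At any rate below $\psi(s)$, all of the finitely many decoders
succeed with probability tending to one. Each layer hears only the preceding
layer, so successive messages can be pipelined. Thus $C=\psi(s)$.

\medskip\noindent\emph{Analysis of the rates:} Put $\theta=\sigma/2$. Then
\[
\eta_1=\theta/b,\qquad\eta_{2i+1}=\theta/w_i^2\ \ (i\in[1:n]),\qquad
\eta_M\le\theta .
\]
We claim that $\tau_{2i+1}\le18\theta/w_i^2$ for $i\in[1:n]$. For $i=n$,
using $\tau_M\le\theta$ in \eqref{eq.tau} gives
\[
\tau_{2n+1}\le(1+2w_n)\theta/w_n^2\le17\theta/w_n^2 .
\]
If the claim holds for $i+1$, then $\tau_{2i+3}\le72\theta/w_i^2$, because
$w_{i+1}\ge w_i/2$. Hence
\[
\tau_{2i+1}\le(1+2\sqrt{72})\,\theta/w_i^2<18\theta/w_i^2 .
\]
This proves the claim, and in particular $\tau_3\le18\theta/w^2$.
Theorem~\ref{th.layer} now gives
\begin{equation}\label{eq.ladder}
\Rind\le\eta_3+\tau_3\le\frac{19\theta}{w^2},\qquad
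\Rcor\le\tau_1\le\frac\theta b\Bigl(1+\frac{9\sqrt b}{w}\Bigr).
\end{equation}

As $\sigma\to0$ we have $C/\theta\to1$. The choice $b=1$,
$w=\lfloor(N-4)/5\rfloor$ proves the lower bound in \eqref{eq.main1}.

For \eqref{eq.main2} we may assume $N>15^4$, since otherwise its left side is
not positive. Take $w=\lceil N^{3/4}\rceil$ and $b=N-5w-3\ge1$. Then
\[
\Gamma_{\mathrm{cor}}(N)\ge\frac{b}{1+9\sqrt b/w}
\ge b-\frac{9b^{3/2}}{w}\ge N-14N^{3/4}-8,
\]
which is at least $N-15N^{3/4}$.
\end{IEEEproof}

\medskip
The limit $\sigma\to0$ only improves the constants. With $\sigma=1$ and
$b=1$, the ladder has capacity $\frac12\ln\frac32$ for every $w$, while
$\Rind\le9.5/w^2$.

The quadratic loss is not explained by the absence of simultaneous coherent
transmission. On any Gaussian network, rate $C/N$ is achievable with only one
node transmitting at a time. To see this, take any code and replace each
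channel use by $N$ slots, with node $j$ alone sending $\sqrt N x_j$ in slot
$j$. Each receiver adds its $N$ outputs and divides by $\sqrt N$. This
reproduces the original channel at the same average power. On the ladder with
$b=1$, even this scheme beats $\Rind$ by a factor of order $N$.

\section{Rate Loss for Later Hybrid Schemes}\label{sec.later}

We now turn to the schemes of \cite{LC} and \cite{WX}, with one destination.
We state only the constraints that we need, since dropping the others can
only increase the rates. As before, we allow $\ell$-letter inputs and time
sharing, and denote the resulting suprema by $\Rlc$ and $\Rwx$.

In \cite[Theorem~1]{LC} there are auxiliaries $U=U_2^N$ and $V=V_2^N$, with
distribution
$p(x_1,u,v)\prod_{k\ge2}p(x_k|v_k)p(\yh_k|x_k,u_k,v_k,y_k)$. A time sharing
variable can be appended to every $V_k$. Let $\Yh_1$ be constant. Take the
set called $S$ there to be empty, and omit the subtracted terms that involve
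only $V$. For every cut this gives
\begin{align}
\ell R\le{}&I(X_1;U,X(\Omega^c),\Yh(\Omega^c),Y_d|V)\notag\\
&+I(X(\Omega);\Yh(\Omega^c),Y_d|X_1,X(\Omega^c),U,V)\notag\\
&-I(\Yh(\Omega);Y(\Omega)|X,\Yh(\Omega^c),Y_d,U,V)-\Pi, \label{eq.lc}
\end{align}
where $\Pi=\sum_{k\ge2}I(U_k;X,V,U_2^{k-1}|V_k,X_k,Y_k)$.

In \cite[Theorem~2.2]{WX} the relays in a set $\Mc$ decode and the other
relays compress. The distribution is
$p(q)p(x_1,x(\Mc)|q)\prod_kp(x_k|q)p(\yh_k|y_k,x_k,q)$, with the product over
the compressing relays. The destination is silent. Let $a$ be the first node
after the source in the decoding order, and put $W=(Q,X(\Mc))$. The
constraint at $a$ says that, for some set $\Hc$ of compressing relays and all
$\Bc\subseteq\Hc$,
\begin{multline}\label{eq.wx}
\ell R\le I(X_1,X(\Bc);\Yh(\Hc\setminus\Bc),Y_a|X(\Hc\setminus\Bc),W)\\
-I(Y(\Bc);\Yh(\Bc)|X_1,X(\Hc),Y_a,\Yh(\Hc\setminus\Bc),W).
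\end{multline}
Here a relay can decode with the help of others and discard their noise. To
handle this we use a second recursion,
\[
\bar\tau_M=\eta_M,\qquad\bar\tau_j=\eta_j+2\sqrt{\eta_j\bar\tau_{j+1}} .
\]
By backward induction, $\eta_j\le\tau_j\le\bar\tau_j$.

\begin{theorem}\label{th.later}
On a layered network, $\Rlc\le\tau_1$ and $\Rwx\le\bar\tau_1$. In particular,
the lower bound in \eqref{eq.main2} also holds for the worst-case ratio
$C/\Rlc$.
\end{theorem}

\begin{IEEEproof}
\emph{The Lee--Chung rate:} Take $W=(U,V)$. The inputs are independent given
$W$. By the chain rule, \eqref{eq.lc} reads
\[
\ell R\le\Delta+\Phi_d(\Omega|W),\qquad\Delta=I(X_1;U|V)-\Pi .
\]
Put $\Lambda_k=(V,X_2^N,U_2^{k-1})$. Since $X_2^N$ is independent of
$(X_1,U)$ given $V$,
\begin{align*}
I(X_1;U|V)&=\sum_{k\ge2}I(U_k;X_1|\Lambda_k)\\
&\le\sum_{k\ge2}I(U_k;Y_k|\Lambda_k)+\sum_{k\ge2}I(U_k;X_1|\Lambda_k,Y_k).
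\end{align*}
The last sum is at most $\Pi$, term by term, by the chain rule.

Fix $K>1$ and let $\Yo=S_1+Z_0/\sqrt K$. For $k\notin\Lc_1$ we have
$I(U_k;Y_k|\Lambda_k)=0$. For $k\in\Lc_1$, degradedness gives
$I(U_k;Y_k|\Lambda_k)\le I(U_k;\Yo|\Lambda_k)$. Summing over $k$,
\[
\Delta\le I(U;\Yo|V,X_2^N)\le I(T_1;\Yo)\le K\ell\eta_1 .
\]
If $\ell R\le\Delta$, letting $K\to1$ gives $R\le\eta_1\le\tau_1$. Otherwise
every $\Phi_d(\Omega_j|W)$ is positive, so Lemma~\ref{lem.cuts}(c) applies.
The cut $\Omega_1$ gives $\ell R\le I(T_1;\Yo)+\ell t_1$. Then
\eqref{eq.first} gives $R\le\tau_1$, as in Theorem~\ref{th.layer}. The last
assertion of the theorem follows because the proof of the lower bound in
\eqref{eq.main2} used only $\Rcor\le\tau_1$.

\medskip\noindent\emph{The Wu--Xie rate:} The inputs are independent given
$W=(Q,X(\Mc))$. Make $\Yh_k$ constant for $k\notin\Hc$, which does not change
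\eqref{eq.wx}. Let $a\in\Lc_J$.

Given $Y(\Bc)$ and the conditioning in the second term of \eqref{eq.wx}, the
tuple $\Yh(\Bc)$ is independent of $X$. Conditioning that term further on $X$
therefore cannot increase it. So the term is at least
$\sum_{k\in\Bc}I(\Yh_k;Y_k|X,W)$.

For $j<J$ take $\Bc=\Hc\cap\Omega_j$. By conditional independence of the
inputs, the first term of \eqref{eq.wx} is at most
$I(X(\Omega_j);\Yh(\Omega_j^c),Y_a|T_j)$. This equals $\ell t_j$, as in
Lemma~\ref{lem.cuts}(b). For $\Bc=\Hc$, the first term is at most
$I(S_J;Y_a|W)\le\ell\eta_J$. Hence
\[
R+\sum_{i=1}^{j-1}\rho_i\le t_j\quad(j<J),\qquad
R+\sum_{i=1}^{J-1}\rho_i\le\eta_J\le\bar\tau_J .
\]
If $J=1$ we are done. Otherwise, since $R\ge0$, backward induction with
Lemma~\ref{lem.cuts}(a) gives $\rho_j\le\bar\tau_{j+1}$ and
$t_j\le\bar\tau_j$ for all $j<J$. Thus $R\le t_1\le\bar\tau_1$.
\end{IEEEproof}

\begin{theorem}\label{th.funnel}
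For every $n\ge2$ there is a layered network with at most $2\cdot4^n$ nodes
on which amplify-forward achieves more than $1/5$ nat, while
\[
\max\{\Rcor,\Rlc,\Rwx\}\le17\cdot4^{-n}.
\]
Consequently, over Gaussian networks with one destination and at most $N$
nodes, the worst-case ratio of capacity to this maximum is $\Theta(N)$.
\end{theorem}

\begin{IEEEproof}
\emph{Network construction:} Let $M=n+1$. For $j\in[1:n]$, layer $j$ has
$w_j=2^{2n+1-j}$ nodes, and $w_{n+1}=1$. Put $g_1^2=1/w_1$, and
$g_j^2=4/(w_{j-1}w_j)$ for $j\ge2$. The number of nodes is
$2+2^{2n+1}-2^{n+1}\le2\cdot4^n$.

\medskip\noindent\emph{Encoding and decoding:} Every relay forwards its
previous output divided by $\sqrt2$. Let
\[
\bar Y_j=w_j^{-1/2}\sum_{k\in\Lc_j}Y_k=\sqrt{w_j}\,S_j+\bar Z_j,
\]
where the $\bar Z_j$ are independent standard Gaussians. Ignoring delays,
$\bar Y_1=X_1+\bar Z_1$ and $\bar Y_j=\sqrt2\,\bar Y_{j-1}+\bar Z_j$. So
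$\bar Y_j$ is $2^{(j-1)/2}X_1$ plus Gaussian noise of variance $2^j-1$.

For $j\le n$, the power of $\sqrt{w_j}\,S_j$ is at most
$2^{j-1}+2^j-2<2^{n+1}\le w_j$. Each relay thus receives power at most $2$,
and meets its constraint. The destination has SNR $2^n/(2^{n+1}-1)>1/2$, and
$\psi(1/2)>1/5$.

\medskip\noindent\emph{Analysis of the rates:} We have $\eta_1=1/(2w_1)$, and
$\eta_j=2/w_j$ for $j\ge2$. Put $\xi_j=\bar\tau_j/\eta_j$. Then
$\xi_n=1+2\sqrt{w_n}\le2^{n+3}$. If $2\le j<n$ and $\xi_{j+1}\le2^{j+4}$,
then
\[
\xi_j=1+2\sqrt{2\xi_{j+1}}\le1+2^{(j+7)/2}\le2^{j+3}.
\]
So $\xi_2\le32$ and $\bar\tau_2\le128/w_1$. It follows that
$\bar\tau_1\le16.5/w_1<17\cdot4^{-n}$. Theorems~\ref{th.layer}
and~\ref{th.later} bound all three rates by $\bar\tau_1$.

For $N\ge32$, take the largest $n$ with $2\cdot4^n\le N$. The ratio is then
at least $4^n/85\ge N/680$. By Theorem~\ref{th.guar}, it never exceeds $N-1$.
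\end{IEEEproof}

\section{Numerical Results}\label{sec.num}

Table~\ref{tb.num} evaluates the bounds on ladders with $\sigma=1$, $b=1$ and
$w\ge8$ a power of two. These have exactly $N=4w-12$ nodes. The bound on
$\Rind$ is \eqref{eq.ladder}, and the bound on $\Rcor$ is from
Theorem~\ref{th.guar}. Each time $w$ is quadrupled, the first falls by a
factor of $16$ and the second by about $4$, while the capacity stays fixed.

\begin{table}[h]
\centering
\caption{Rates on the ladder, in bits per channel use.}
\label{tb.num}
\begin{tabular}{rr|ccc}
\hline
$w$ & $N$ & $C$ & $\Rcor$ at least & $\Rind$ at most\\ \hline
$256$  & $1012$  & $0.292$ & $2.8\times10^{-4}$ & $2.1\times10^{-4}$\\
$1024$ & $4084$  & $0.292$ & $7.1\times10^{-5}$ & $1.4\times10^{-5}$\\
$4096$ & $16372$ & $0.292$ & $1.7\times10^{-5}$ & $8.2\times10^{-7}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

On single-source Gaussian networks, the superposition noisy network coding
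rate can be a factor of order $N^2$ below capacity, and no further. This is
the same worst-case order as for either of its layers alone. Allowing
correlation in the decoded layer reduces the factor to $(1-o(1))N$, a
guarantee that plain decode-forward already provides. The rates of \cite{LC}
and \cite{WX} do not improve its order.

Our bounds concern these rate expressions and their multi-letter extensions.
They do not apply to schemes in which a relay's input depends directly on its
recent outputs, and the codes in our examples are of that kind. We make no
claim about other hybrids, such as that of \cite{BP}. The best constant in
\eqref{eq.main1} and the order of the loss with many sources remain open.

\end{document}
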